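# How Optimistic Should a Bootstrap Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The OPIQ algorithm of Rashid et al. (2020) adds a bonus $C/(N+1)^M$ to its $Q$-values when acting and again when bootstrapping. Its deep version tunes the two scales separately, while its analysis assumes that they are equal. We ask how regret depends on their ratio $\rho=C_{\text{bootstrap}}/C_{\text{action}}$.

The answer is sharply asymmetric. Every $\rho>1$ causes linear regret, even in a deterministic two-step problem. A ratio $\rho<1$ slows learning by a factor $\rho^{-1/M}$, and this slowdown saturates. In particular, $Q$-learning with no optimism anywhere in its updates still attains $\sqrt K$ regret over $K$ episodes. For $M=1/2$ its rate is $SA^{H/2}\sqrt K$, which is tight up to logarithms and powers of the horizon $H$. We also determine the regret exponent for every $M$. It equals $1/2$ exactly when $1/2\le M\le1$, and no intrinsic reward is needed to attain it.

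## 1 Introduction

An optimistic reinforcement learning (RL) agent uses its optimism twice. Optimistic action selection makes it try unfamiliar actions in the current state. Optimistic bootstrapping makes it travel to states where such actions are available. Standard regret analyses use one optimistic value function for both purposes.

Rashid et al. (2020) store optimism outside the value function, which lets the two uses come apart. Their deep agent has two scales, $C_{\text{action}}$ and $C_{\text{bootstrap}}$, whose tuned ratios range from $1$ down to $10^{-4}$. Their theorem covers only $C_{\text{action}}=C_{\text{bootstrap}}=H$, together with an intrinsic reward.

One might expect extra optimism in the bootstrap to be harmless. Suppose, however, that an agent acts with the bonus $1/(N+1)$ and bootstraps with $2/(N+1)$. Going left leads to a state whose two actions pay $0$ and $1/2$. Going right pays $3/4$ and nothing more. After one try, the action that pays $0$ is never selected again, so its count freezes. The bootstrap goes on valuing it at $1$. The agent eventually goes left in every episode, drawn by an action that it declines to take on arrival.

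We determine what happens on both sides of $\rho=1$. With $S$ states, $A$ actions and the best choice of $C_{\text{action}}$, the worst-case regret per episode is governed by

$$
(\rho-1)_+ +\Big(\frac{\Lambda SA}{K}\Big)^{\kappa(M)},\qquad 
\Lambda=\min\big\{\max(1,\rho^{-1/M}),\;SA^{H-1}\big\},
$$

where

$$
\kappa(M)=\begin{cases}M,&0<M\le 1/2,\\ 1/2,&1/2\le M\le1,\\ M/(3M-1),&M\ge1.\end{cases}
$$

The main difficulty is the upper bound for small $\rho$. The bootstrapped values can then be pessimistic, and the usual induction on optimism is unavailable.

## 2 Background

We consider finite-horizon Markov decision processes (MDPs) with timesteps $t=1,\dots,H$, transition kernels $P_t$, random rewards in $[0,1]$ and a fixed starting distribution. The expected regret over $K$ episodes is

$$
\mathbb E\sum_{k=1}^K\sum_{t=1}^H\big[V_t^*(s_t^k)-Q_t^*(s_t^k,a_t^k)\big].
$$

Let $u(n)\ge0$ be an action bonus and $v(n)\ge0$ a bootstrap bonus. All $Q$-values and counts start at zero. The agent selects the action with the largest *index* $Q_t(s,a)+u(N_t(s,a))$, breaking ties in a fixed order. It increments the count to $n$ and updates

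$$
Q_t(s,a)\leftarrow(1-\eta_n)Q_t(s,a)+\eta_n\big(r+V_{t+1}(s')\big),\qquad \eta_n=\frac{H+1}{H+n},
$$

where $V_{H+1}=0$ and

$$
V_t(s)=\min\Big\{H,\max_a\big[Q_t(s,a)+v(N_t(s,a))\big]\Big\}.
$$

After $n$ updates, the $i$th target has weight $\eta_n^i=\binom{H+i-1}{H}/\binom{H+n}{H+1}$. For $n\ge1$ these weights sum to one, and Jin et al. (2018, Lemma 4.1) show that

$$
\max_i\eta_n^i\le\frac{2H}n,\qquad \sum_i(\eta_n^i)^2\le\frac{2H}n,\qquad \sum_i\frac{\eta_n^i}{\sqrt i}\le\frac2{\sqrt n},\qquad \sum_{n\ge i}\eta_n^i=1+\frac1H .
$$

Adding an intrinsic reward $b_i$ to the $i$th target is equivalent to adding $\sum_i\eta_n^ib_i$ to both $u(n)$ and $v(n)$. This scheme therefore includes tabular OPIQ and its ablations.

## 3 Decoupled Optimism

Unless stated otherwise, there is no intrinsic reward, and

$$
u(n)=\frac{C}{(n+1)^M},\qquad v(n)=\rho\,u(n),\qquad C,M>0,\quad\rho\ge0 .
$$

We write $\nu=C^{1/M}$, so that $u(n)=(\nu/(n+1))^M$.

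### 3.1 Motivations

**Optimism decays only when the agent acts on it.** An action is abandoned once its action bonus falls below its suboptimality. Any excess in its bootstrap bonus remains in the value function permanently.

**A smaller bootstrap bonus expires earlier.** The action bonus takes $\rho^{-1/M}$ times as many visits as the bootstrap bonus to fall to a given level. Making the bootstrap bonus last long enough therefore forces that much extra local exploration.

**A large action bonus can replace the bootstrap bonus.** It ensures that, at a substantially undervalued state, the optimal action has received nearly a $1/A$ share of the visits. Errors then shrink along optimal trajectories, with the sample size divided by $A$ at each step. Random transitions cost a further factor $S$, but only once over the whole horizon.

### 3.2 Tabular Reinforcement Learning

Assume $S,A,H\ge2$ and $K\ge SA$. Let $R$ be the worst-case expected regret over MDPs with at most $S$ states and at most $A$ actions, and let $R^*=\inf_{C>0}R$. Put $\iota=\log(2SAHK)$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors $c(H\iota)^c$, where $c$ depends only on $M$. Define

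$$
\Phi(\Lambda)=K\min\Big\{1,\ (\rho-1)_++(\Lambda SA/K)^{\kappa(M)}\Big\}.
$$

**Theorem 1.** *Let $M>0$ and $\rho\ge0$, with $0^{-1/M}=\infty$.*

*(a) $R^*\lesssim\Phi(\Lambda)$.*

*(b) $R^*\gtrsim\Phi(\Lambda)$ if $M\le1/2$, or $\rho\ge1$, or $K\le\Lambda SA$.*

*(c) If $1/2<M\le H$ and $\rho<1$, then $R^*\ge c(H,M)\,\Phi(\Lambda')$, where $\Lambda'=\min\{\rho^{-1/M},A^{H-1}\}$ and $c(H,M)>0$.*

In (c), $\Lambda'=\Lambda$ unless $\rho<A^{-(H-1)M}$. For the square-root bonus the result is tight throughout.

**Corollary.** *For $M=1/2$ and $0\le\rho\le1$,*

$$
R^*\asymp\min\Big\{K,\ \frac{\sqrt{SAK}}{\rho},\ SA^{H/2}\sqrt K\Big\}.
$$

The proof of (a) shows that low regret requires only the *index* of the optimal action to be nearly optimistic. Either bonus can guarantee this. The full proof of Theorem 1 is in Appendix C.

An intrinsic reward does not repair the failure at $\rho>1$.

**Theorem 2.** *Suppose that $0<u(n)<v(n)$ for all $n$ and that $v(n)\to0$. There is a deterministic MDP with two states and two actions on which the agent acts suboptimally in all but finitely many episodes. This applies to OPIQ with any intrinsic reward $\beta/\sqrt N$, $\beta\ge0$, whenever $C_{\rm bootstrap}>C_{\rm action}>0$.*

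Rashid et al. show that their guarantee fails without optimistic action selection, and also without the intrinsic reward. The remaining ablation fails too.

**Proposition 3.** *Take $H=A=2$, $C_{\rm action}=H$, $C_{\rm bootstrap}=0$ and the intrinsic reward $b_i=2\sqrt{H^3\ell/i}$, where $\ell=\log(SAHK/p)$ and $p\in(0,1)$. There is a constant $c_M$ such that, if $S\ge c_M\ell$, some MDP causes regret at least $(K-c_M\ell)/2$ with probability at least $1/2$.*

Regret can thus remain linear for a number of episodes exponential in $S$. Their counterexample concerning the intrinsic reward fixes $C=H$. Theorem 1 shows that this reward can be dropped once $C$ is tuned.

## 4 Related Work

**Tabular Domain:** The closest work is Rashid et al. (2020), which builds on Jin et al. (2018). We use the latter's regret recursion. The minimax rate of tabular RL is now known up to a constant for large $K$ (Zamir et al., 2026), and we do not improve it. These analyses use the same bonus for acting and bootstrapping. We know of no earlier regret bounds in terms of the ratio of the two.

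Meuleau and Bourgine (1999) argue that uncertainty should be propagated through backups. Bonuses used only for action selection are standard in tree search (Kocsis and Szepesvári, 2006). Coquelin and Munos (2007) obtain square-root regret on trees with bonuses that grow exponentially in the remaining depth. Kao et al. (2022) similarly enlarge a leader's bonus to cover a follower's learning. Lemma 3 carries this idea to $Q$-learning in arbitrary stochastic MDPs and identifies the sharp scale $SA^{H-1}$. Its thresholded sums are related to the clipping method of Simchowitz and Jamieson (2019). Our lower bounds use classical combination locks (see Koenig and Simmons, 1993).

Large bonuses of order $1/N$ give approximate optimism in model-based RL (Szita and Lőrincz, 2008; Lee and Oh, 2025), and Lemma 2 uses the same idea. Chen and Lu (2023) study other powers in bandits, with minimax guarantees on classes that restrict the ratio of noise to gaps. Theorem 1 gives the unrestricted exponent for every power.

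**Deep RL Setting:** Ciosek et al. (2019) explore with an optimistic critic and bootstrap with a pessimistic one. The hyperparameter grids of Rashid et al. include $\rho>1$, but every best setting they report has $\rho\le1$. This is consistent with Theorem 2, although our results do not cover neural networks.

## 5 Conclusions and Future Work

The bootstrap should never be more optimistic than the action rule. Equal scales are optimal in the worst case, up to the factors hidden in Theorem 1. A smaller bootstrap scale preserves the exponent of $K$ at a quantifiable cost.

Two gaps remain, both for $M>1/2$ and $\rho<1$. The saturation level is located only between $A^{H-1}$ and $SA^{H-1}$. Also, the lower bound in (c) requires $M\le H$, and its constant is not polynomial in $H$. Scales that adapt to an unknown $K$ are another natural next step.

## Appendix A: Failure of Over-Optimistic Bootstrapping

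When we describe only the last steps of an MDP, all actions at each earlier state pay zero and share a successor.

*Proof of Theorem 2.* Let $n\ge1$ be the first count with $u(n)\le\frac12\min\{1,u(0)\}$. Put

$$
\Delta=u(n),\qquad w=\min\{2\Delta,v(0),\dots,v(n)\}.
$$

Then $\Delta<w\le\min\{1,u(0)\}$.

At step $H$, the actions at state $x$ pay $0$ and $\Delta$, and both actions at state $y$ pay $0$. At step $H-1$, *left* pays $0$ and leads to $x$, while *right* pays $(\Delta+w)/2$ and leads to $y$. Left has gap $g=(w-\Delta)/2>0$.

The paying action at $x$ always has index above $\Delta$. The other action has index $\Delta$ at count $n$, so its count never exceeds $n$. Hence $V_H(x)\ge w$ at all times, and the index of left is always at least $w$.

Suppose that right is played infinitely often. Since $u$ is positive and tends to zero, both actions at $y$ are then played infinitely often, so $V_H(y)\to0$. The index of right tends to $(\Delta+w)/2<w$, a contradiction. ∎

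## Appendix B: Necessity for Optimism During Bootstrapping

*Proof of Proposition 3.* A *safe* action pays $1/2$ and leads to a state that pays nothing. A *risky* action pays $0$ and leads uniformly to one of the other $S-1$ states, where every action pays $1$. The safe index is always at least $1/2$.

For $n\ge1$ we have $u(n)\le2b_n+2(n+1)^{-M}$, so $u(n)<1/4$ for some $n=O_M(\ell)$. Since $v(0)=0$, a risky target is zero unless its successor has been drawn before, and it never exceeds $2$. The weighted average of the first $n$ targets is therefore bounded by a function of the successor draws with mean at most $2n/(S-1)$.

If $S-1\ge16n$, Markov's inequality makes this average at most $1/4$ with probability at least $1/2$. The risky action is then played at most $n$ times, and each other episode loses $1/2$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Upper bound

A superscript $k$ denotes a value at the start of episode $k$. Put $d_t^k=(V_t^*-V_t^k)_+$ and $b=4\sqrt{H^3\iota}$. Suppose $(s,a)$ has count $n$ at step $t$, having been played in episodes $k_1,\dots,k_n<k$.

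With probability at least $1-2/K$, the following hold for all arguments:

$$
Q_t^k(s,a)-Q_t^*(s,a)\le\frac b{\sqrt{n+1}}+\sum_i\eta_n^i(V_{t+1}^{k_i}-V_{t+1}^*)(s_{t+1}^{k_i}),\tag{1}
$$

$$
Q_t^*(s,a)-Q_t^k(s,a)\le\frac b{\sqrt{n+1}}+\sum_i\eta_n^i\,[P_td_{t+1}^{k_i}](s,a),\tag{2}
$$

$$
\sum_{j\le k}P_t(s'\mid s_t^j,a_t^j)\le\Big(1+\frac1H\Big)\sum_{j\le k}\mathbf 1\{s_{t+1}^j=s'\}+4H\iota.\tag{3}
$$

For $n=0$, inequalities (1) and (2) are trivial. Otherwise, apply Azuma's inequality along successive plays of $(s,a)$. For (1) use $r+V_{t+1}^*(s')$, and for (2) use $r+\min\{V_{t+1}^{k_i},V_{t+1}^*\}(s')$. Both lie in $[0,H]$, so each inequality fails with probability at most $e^{-2\iota}$ for fixed $(t,s,a,n)$.

For (3), write $p_j$ and $I_j$ for the probability and the indicator. The process $\exp\sum_j\big(p_j/(H+1)-I_j/H\big)$ is a supermartingale, because $1-e^{-1/H}\ge1/(H+1)$. It ever exceeds $e^{2\iota}$ with probability at most $e^{-2\iota}$. A union bound finishes the claim.

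We work on this event. Call a run *$\varepsilon$-optimistic* if, at all times and at every state, an optimal action has index at least $V_t^*(s)-\varepsilon$. Write $\bar M=\min\{M,1\}$, and note that

$$
\min\{H,u(n)\}\le H\big(\nu/(n+1)\big)^{\bar M}.\tag{4}
$$

**Lemma 1.** *If (1)–(3) imply that the run is $\varepsilon$-optimistic, then*

$$
R/K\lesssim\varepsilon+(\rho-1)_++\sqrt{SA/K}+(\nu SA/K)^{\bar M}.
$$

*Proof.* Let $U_t^k$ be the index of the selected action, capped at $H$, and let $g_t^k$ be that action's gap. Put $x_t^k=U_t^k-V_t^*(s_t^k)+\varepsilon\ge0$ and $x_{H+1}^k=0$. Since $Q\ge0$,

$$
V_t^k(s_t^k)\le\max(1,\rho)\,U_t^k\le U_t^k+H(\rho-1)_+.
$$

Thus (1) gives

$$
g_t^k+x_t^k\le\min\{H,u(n)\}+\frac b{\sqrt{n+1}}+\varepsilon+H(\rho-1)_++\sum_i\eta_n^ix_{t+1}^{k_i}.
$$

Sum over $k$. The last term contributes at most $(1+1/H)\sum_kx_{t+1}^k$. Multiplying by $(1+1/H)^{t-1}\le e$ and summing over $t$ cancels these contributions against the left side.

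At each step, $\sum_k(n+1)^{-1/2}\le2\sqrt{SAK}$ and $\sum_k(n+1)^{-1}\le SA\iota$. The claim follows from (4) and Jensen's inequality. The failure event adds at most $2H$ to the regret. ∎

**Lemma 2 (optimism from the bootstrap bonus).** *Suppose that $\min\{u(n),v(n)\}+\varepsilon\ge\min\{H,b/\sqrt{n+1}\}$ for all $n$. Then the run is $H\varepsilon$-optimistic.*

*Proof.* Assume $d_{t+1}^k\le(H-t)\varepsilon$ for all $k$, which holds for $t=H$. By (2) and $Q^*-Q\le H$,

$$
Q_t^k+\min\{u,v\}\ge Q_t^*-(H-t+1)\varepsilon .
$$

This bounds the indices at step $t$ from below and continues the backward induction. ∎

**Lemma 3 (optimism from the action bonus alone).** *Put*

$$
\delta=1-(1+1/H)^{-M},\qquad\Gamma=300\,b^2SA^{H-1},\qquad B=8H\sqrt\Gamma .
$$

*Let $0\le\varepsilon\le1$, and suppose that $\delta u(n)+\varepsilon\ge\min\{H,B/\sqrt{n+1}\}$ for all $n$. Then the run is $2H\varepsilon$-optimistic, for any bootstrap bonus $v\ge0$.*

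*Proof.* Let $\bar d_t^k=\max_{k\le j\le K}d_t^j$, which is nonincreasing in $k$. For positive $\lambda\in[\varepsilon,1]$, define

$$
\lambda_t=2(H-t+1)\lambda,\qquad f_t^k=(\bar d_t^k-\lambda_t)_+,\qquad Y_t=\sum_k[P_{t-1}f_t^k](s_{t-1}^k,a_{t-1}^k).
$$

Set $\Gamma_{H+1}=0$ and $\Gamma_t=(1+1/H)^3A\,\Gamma_{t+1}+7SAb^2$. For $t\ge2$ we have $\Gamma_t\le14e^3b^2SA^{H-1}\le\Gamma$.

We prove by backward induction that $Y_t\le\Gamma_t/\lambda$ for all such $\lambda$ and all $t\ge2$. This holds for $Y_{H+1}=0$. Assume it for $t+1$.

*Step 1: the action bonus covers the error at step $t$.* For $n\ge1$, inequality (2) and $\eta_n^i\le2H/n$ give

$$
Q_t^*-Q_t^k\le\frac b{\sqrt{n+1}}+\lambda_{t+1}+\frac{2H\Gamma}{n\lambda}.
$$

If $n\ge\Gamma$, choose $\lambda=\max\{\varepsilon,\sqrt{\Gamma/n}\}$. The right side is then at most $2(H-t)\varepsilon+B/\sqrt{n+1}$. If $n<\Gamma$, then $B/\sqrt{n+1}\ge H$. The error never exceeds $H$, so for every $n$ the hypothesis yields

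$$
Q_t^*-Q_t^k\le\delta u(n)+(2(H-t)+1)\varepsilon.\tag{5}
$$

*Step 2: an undervalued state has sampled its optimal action.* Now let $\lambda$ be arbitrary. Fix a state $s$ and an optimal action $a^*$, played there in episodes $k_1<k_2<\cdots$. Put $y_i=[P_tf_{t+1}^{k_i}](s,a^*)$, with $y_i=0$ after the last play. The sequence $y_i$ is nonincreasing. Hence so is its running average $\sum_i\eta_j^iy_i$, for $j\ge1$.

Let $A'=(1+1/H)A$. Suppose $s$ has been visited $N$ times before episode $k$, and that $j=\lfloor N/A'\rfloor\ge1$. We claim that

$$
d_t^k(s)\le\lambda_{t+1}+\lambda+\frac b{\sqrt{j+1}}+\sum_i\eta_j^iy_i.\tag{6}
$$

Let $n$ be the count of $a^*$. If $n\ge j$, then (6) follows from (2), since $V_t^k(s)\ge\min\{H,Q_t^k(s,a^*)\}$.

If $n<j$, the most played action $a$ has count $m\ge N/A\ge(1+1/H)(n+1)$. Hence $u(m-1)\le(1-\delta)u(n)$. When $a$ was last selected, $a^*$ had some count $n'\le n$. Comparing their indices and using (5), the $Q$-value of $a$ was then at least

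$$
V_t^*(s)-\lambda_{t+1}-\lambda+(1-\delta)u(n')-u(m-1)\ \ge\ V_t^*(s)-\lambda_{t+1}-\lambda .
$$

Targets are nonnegative, so the ensuing update weakens this lower bound by at most $H\eta_m\le\sqrt{2H^3/m}\le b/\sqrt{j+1}$. As $V_t^k(s)\ge\min\{H,Q_t^k(s,a)\}$, this proves (6).

*Step 3: sum over visits.* The right side of (6) is nonincreasing in $j$, so it also bounds $\bar d_t^k(s)$. Therefore

$$
f_t^k(s)\le\varphi(j):=\Big(\frac b{\sqrt{j+1}}-\lambda\Big)_++\sum_i\eta_j^iy_i .
$$

At most $2A$ visits to $s$ have $j=0$, and at most $A'J+1$ have $1\le j\le J$. Since $\varphi$ is nonincreasing, the sum of $f_t^k(s)$ over visits to $s$ is at most

$$
2AH+\varphi(1)+A'\sum_{j\ge1}\varphi(j)\le\frac{3Ab^2}\lambda+\Big(1+\frac1H\Big)^2A\sum_iy_i .
$$

Here we used $\varphi(1)\le b+H$ and $\sum_{j\ge1}(b/\sqrt{j+1}-\lambda)_+\le b^2/\lambda$. Summing over $s$ gives

$$
\sum_kf_t^k(s_t^k)\le 3SAb^2/\lambda+(1+1/H)^2A\,Y_{t+1}.
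$$

For each $s$, the sequence $f_t^k(s)$ is nonincreasing and lies in $[0,H]$. For $t\ge2$, summation by parts in (3) therefore gives

$$
Y_t\le\Big(1+\frac1H\Big)\sum_kf_t^k(s_t^k)+4SH^2\iota\le\Gamma_t/\lambda .
$$

This completes the induction. Thus (5) holds at every step, which proves the lemma. ∎

*Proof of Theorem 1(a).* We may assume $q:=\Lambda SA/K\le1$. If $M\le1/2$, set $\varepsilon=0$ and $x=H$. Otherwise set $\varepsilon=x=q^{\kappa}$. In both cases,

$$
\min\{H,z\}\le\varepsilon+z^{2M}x^{1-2M}\qquad(z\ge0).
$$

Lemma 3 therefore applies with $C=B^{2M}x^{1-2M}/\delta$. If $\rho>0$, Lemma 2 applies with $C=b^{2M}x^{1-2M}/\min(1,\rho)$. The smaller available choice has $\nu\lesssim\Lambda x^{1/M-2}$. Lemma 1 gives

$$
R/K\lesssim(\rho-1)_++\varepsilon+\sqrt q+\big(qx^{1/M-2}\big)^{\bar M}.
$$

In each of the three ranges of $M$, the last three terms are $\lesssim q^\kappa$. ∎

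### C.2 Lower bounds

Suppose first that $C\le1/2$. Following Rashid et al., give the last step two actions that pay $3/4$ and $1$, in that order. The agent never leaves the first, so $R\ge K/4$.

From now on assume $C>1/2$. Below, $c_M$ denotes positive constants that depend only on $M$.

**Lemma 4 (cost of a large action bonus).** $R\ge c_MK\min\{1,\nu SA/K\}^{\bar M}$.

*Proof.* Let $N=\lfloor K/(SA)\rfloor$ and $1\le n\le n_0:=\lfloor(N+1)/2\rfloor$. Use $S$ disjoint, equally likely paths. At the end of each, one action pays

$$
\Delta=\tfrac12(1-2^{-M})\min\{1,(\nu/n)^M\}
$$

and the rest pay zero. Since $u(n-1)>\Delta+u(N)$, the paying action cannot be selected at count $N$ until every other action has been played $n$ times. So a path with at least $AN$ visits incurs regret at least $(A-1)n\Delta$.

A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence $R\ge S(A-1)n\Delta/2$. Take $n=\lceil\nu\rceil$ if $M>1$ and $\nu<n_0$, and $n=n_0$ otherwise. ∎

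**Lemma 5 (cost of excess bootstrapping).** $R\gtrsim K\min\{1,(\rho-1)_+\}$.

*Proof.* Let $\rho>1$ and use the MDP of Appendix A. Here $\Delta\ge2^{-M-2}$ and $g=\min\{1,\rho-1\}\Delta/2$. By Lemma 4 we may assume $\nu\le K$.

Suppose first that $\rho\Delta<H$, so that $\rho\lesssim1$. The actions at $y$ alternate. By (4), $V_H(y)\le\rho H(2\nu/i)^{\bar M}$ at its $i$th visit. At count $j=\lfloor K/2\rfloor$, the index of right thus exceeds its reward by at most

$$
u(j)+\frac{2H}j\sum_{i\le j}\rho H(2\nu/i)^{\bar M}\lesssim(\nu/K)^{\bar M}.
$$

If this excess is below $g$, then $R\ge gK/2$. Otherwise Lemma 4 gives $R\gtrsim gK$.

If $\rho\Delta\ge H$, let right pay zero and let the actions at $y$ pay $0$ and $2\Delta$. Then $V_H(x)=V_H(y)=H$ at all times. Left and right have equal indices at equal counts. Put left first in the order. It is played in at least half the episodes, so $R\ge\Delta K/2$. ∎

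**Lemma 6 (hidden rewards).** *Either $R\ge c_MK$ or $\nu\gtrsim\Lambda$.*

*Proof.* For $\rho\ge1$ we have $\Lambda=1$, and the claim follows from $C>1/2$. Let $\rho<1$ and put

$$
n=\lceil4^{1/M}\nu\rceil,\qquad\theta=\min\Big\{\tfrac18,\ 2^{-M-2}\big[(1+\tfrac1{4H})^M-1\big]\Big\}.
$$

Then $u(n)<1/4$, and $u(j)\ge2^{-M-2}$ for $j<n$. We may assume

$$
H\rho C\le\theta,\qquad n\le\frac{(S-1)A^{H-1}}{64H},
$$

since the failure of either inequality gives $\nu\gtrsim\Lambda$.

At step 1, safe actions pay $1/2$ and lead to a sink that pays nothing. One risky action pays zero and leads uniformly to one of $S-1$ locks. At each lock state, the last action in the order advances, and pays $1$ if the step is $H$. All other lock actions lead to the sink, and all other rewards are zero.

Consider the first $n$ risky plays. Until a lock has paid, its $Q$-values and $V$-values lie in $[0,H\rho C]$. If an action in that lock is selected at count $j$, every other action at the state has a count $j'$ with

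$$
u(j')\le u(j)+\theta\le(1+\tfrac1{4H})^Mu(j).
$$

It follows that $j'\ge(1-\frac1{2H})j$.

Let $N_t$ be the number of earlier visits to the lock's state at step $t$, in the episode where it first pays. Then $N_t\ge(1-\frac1{2H})AN_{t+1}$. Tie-breaking gives $N_H\ge A-1$. Hence $N_2\ge A^{H-1}/4$.

A risky target is therefore at most $1/8$ unless its lock has already been drawn $A^{H-1}/4$ times. For each of the first $n$ draws, Markov's inequality bounds the probability of this by $1/(16H)$. Targets are at most $H$. A second use of Markov's inequality shows that, with probability at least $1/2$, the risky $Q$-value at count $n$, if reached, is at most $1/4$.

The risky index is then below $1/2$, while safe indices never are. Thus $R\ge(K-n)/4$. If $n>K/2$, use Lemma 4 instead. ∎

**Lemma 7 (noisy rewards).** *If $M>1/2$, then $R\ge c_MK\nu^{-M/(2M-1)}$.*

*Proof.* Let $m=\lceil(8C)^{2/(2M-1)}\rceil$ and $\Delta=1/(8\sqrt m)$, so that $u(m)<\Delta$. At the last step, one action pays a fair coin toss in $\{0,1\}$, and the other pays $1/2-\Delta$.

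After $m$ tosses the coin's $Q$-value is $1/2+Z/2$, where $Z$ is a Rademacher sum with variance $\sigma^2\ge1/m$. Since $\mathbb EZ^4\le3\sigma^4$, the Paley–Zygmund inequality and symmetry give $\Pr(Z\le-\sigma/2)\ge3/32$. On this event the coin's index is below $1/2-\Delta$, and it is never selected again.

So $R\ge\frac3{32}\Delta(K-m)$. If $m>K/2$, then $(\nu/K)^M\ge c_M/\sqrt m$, and Lemma 4 applies. ∎

**Lemma 8 (hidden noisy rewards).** *If $1/2<M\le H$ and $\rho<1$, then*

$$
R\ge c(H,M)\,K\min\{1,\Lambda'/\nu\}^{M/(2M-1)}.
$$

*Proof.* All constants in this proof depend only on $H$ and $M$. Let $a_0$ and $c_0$ be sufficiently large, and put

$$
a=\big\lfloor\min\{\Lambda',\nu/c_0\}^{1/(H-1)}\big\rfloor\le A .
$$

If $a<a_0$, the claim follows from Lemma 7. Otherwise define

$$
G=a^{H-1},\qquad W=C/G^M,\qquad m=\lfloor W^{2/(2M-1)}\rfloor .
$$

Then $\rho C\le W$ and $W\ge c_0^M$.

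Use $a$ actions, one lock and a sink that pays nothing. At step 1, a risky action pays zero and enters the lock. The other actions pay $1/2+g$ and enter the sink, with $g\le1/8$ chosen below. At steps $2,\dots,H-1$, one lock action pays zero and advances, and the others pay $1/2$ and enter the sink. At step $H$, one lock action pays a fair coin toss and the others pay $1/2$. At every state after step 1, all actions have the same $Q^*$-value.

*A typical event.* Let $X_j$ be the coin's $Q$-value after $j$ tosses. The formula for $\eta_j^i$ and Kolmogorov's inequality give

$$
\Pr\Big(\max_{2^l\le j<2^{l+1}}|X_j-\tfrac12|>y\Big)\le c\,2^{-l}y^{-2}.
$$

Take $y=LW2^{-(l+1)M}$ and sum over $2^l\le m$. The sum is at most $c\,m^{2M-1}/(LW)^2\le c/L^2$. For a large constant $L$, the event

$$
F=\big\{|X_j-\tfrac12|\le LW(j+1)^{-M}\text{ for }1\le j\le m\big\}
$$

therefore has probability at least $1/2$.

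*Behaviour on $F$.* We claim that, while the coin's count is at most $m$, every action at step $t$ with count $j$ satisfies

$$
|Q_t-Q_t^*|+v(j)\le c\,Wa^{(H-t)M}(j+1)^{-M}.\tag{7}
$$

This holds for $t=H$. Assume it at some step $t\ge2$. Its right side equals $c\,a^{(1-t)M}u(j)$, which is at most $u(j)/3$ because $a\ge a_0$. Comparing indices at an action's last selection shows that any two counts at a state satisfy $j\le2^{1/M}(j'+1)$. At a state with $N$ visits, every count therefore satisfies

$$
N+1\le c\,a(j+1),\qquad j\le2^{1/M}(N/a+1).\tag{8}
$$

Consequently $|V_t-V_t^*|\le c\,Wa^{(H-t+1)M}(N+1)^{-M}$.

The $i$th play of an action at step $t-1$ finds its successor with $N\ge i-1$. Moreover $\sum_i\eta_j^ii^{-M}\le c(j+1)^{-M}$, because $\eta_j^i\le c\,i^H/j^{H+1}$ and $M\le H$. This proves (7) at step $t-1$ for $j\ge1$. The case $j=0$ follows from $W\ge\max\{1,\rho C\}$.

By (8), after $n$ risky plays the coin's count is at most $c_1(n/G+1)$. Put $n_*=\lfloor mG/(4c_1)\rfloor$. For large $c_0$, the coin's count thus stays below $m$ as long as $n\le n_*$.

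By (7) at step 1, the risky index at count $n_*$ is less than $1/2+c_2/\sqrt m$. Set $g=c_2/\sqrt m$, which is at most $1/8$ for large $c_0$. The other indices at step 1 are always at least $1/2+g$. So on $F$ the risky action is played at most $n_*$ times.

*Change of measure.* Now give the coin mean $1/2+2g$, so that every other action at step 1 has gap $g$. The run is a deterministic function of the tosses, so its behaviour on $F$ is unchanged. By Cauchy–Schwarz, the new probability of $F$ is at least

$$
\tfrac14(1-16g^2)^m\ge\tfrac14e^{-32c_2^2}.
$$

Hence $R\ge c(K-n_*)/\sqrt m$. If $n_*>K/2$, then $(\nu/K)^M\ge c/\sqrt m$, and Lemma 4 gives $R\ge cK/\sqrt m$. Finally,

$$
m^{-1/2}\ge(G/\nu)^{M/(2M-1)},\qquad G/\nu\ge c\min\{1,\Lambda'/\nu\}. \qquad ∎
$$

*Proof of Theorem 1(b) and (c).* For every $C$, Lemmas 4 and 6 give

$$
R\gtrsim K\min\{1,\Lambda SA/K\}^{\bar M}.
$$

Together with Lemma 5, this proves (b) when $M\le1/2$ or $K\le\Lambda SA$.

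Now let $M>1/2$. Put $D=1$ if $\rho\ge1$, and $D=\Lambda'$ in case (c). Let $q=\min\{1,DSA/K\}$. If $\nu\le Dq^{-\kappa(2M-1)/M}$, then Lemma 7 or Lemma 8, respectively, gives $R\ge cKq^\kappa$. Otherwise Lemma 4 gives

$$
R\ge c_MK\big(q^{1-\kappa(2M-1)/M}\big)^{\bar M}=c_MKq^\kappa .
$$

This proves (c). Together with Lemma 5, it also proves the remaining case of (b). ∎
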